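# A Tight Time–Approximation Trade-off for Linear Threshold Edge Addition under Gap-ETH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How well can an efficient algorithm choose $k$ new edges that help a cascade spread? Khalil, Dilkina and Song proved that under the *linear threshold model* the total spread is supermodular in the added edges, and they gave an algorithm whose guarantee depends on curvature. We determine, up to constants in the exponents and assuming randomized Gap-ETH, what can be guaranteed on arbitrary networks. For fixed $t\ge1$ and sufficiently large fixed $k/t$, no $O(n^t)$-time algorithm approximates the total spread within $2^{c\sqrt{k/t}}$, where $c>0$ is an absolute constant. This holds even for acyclic networks with one source. Conversely, for $1\le t\le k$ we give a randomized algorithm with ratio $2^{O(\sqrt{k/t})}$ on every network, running in time $n^{O(t)}$ times a function of $k$. The threshold for fixed-parameter algorithms is therefore $2^{\Theta(\sqrt k)}$. In strictly polynomial time we achieve ratio $k^{O(\sqrt k)}$. Under randomized ETH, its exponent is optimal up to polylogarithmic factors.

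**Keywords:** diffusion networks; edge addition; hardness of approximation; parameterized complexity

## 1. INTRODUCTION

A platform that wants information to travel further can recommend a few new links. Khalil, Dilkina and Song [16] formalized this task under the linear threshold (LT) model [15] and showed that its objective is supermodular, so that new edges reinforce one another. Their algorithm, MODULARADDING, takes the $k$ edges with the largest individual gains. Its guarantee bounds the shortfall from adding *all* candidate edges, and becomes vacuous when the curvature of that shortfall is one.

For the spread itself, ranking by individual gain can fail already at $k=2$. Let all weights be one. Let two candidates in series lead from the source to a large star, and let two others each attach a two-node path to the source. The ranking reaches $5$ nodes, while the optimum reaches $n-4$. Exhaustive search avoids this failure but takes $n^{O(k)}$ time. We ask what is possible between these extremes.

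**Related work.** Under the independent cascade model, adding edges incident to the seeds admits a constant-factor approximation [7], and hardness results are known for more general modifications [4]. Under the LT model, seed selection is APX-hard even on acyclic graphs [17]. Choosing a small part of a Markov chain that retains a given reachability probability is NP-hard even at bounded width [14]. We know of no earlier approximation ratio for general LT edge addition that depends only on $k$, and of no earlier lower bound on such a ratio beyond constants.

The closest parameterized result concerns Densest $k$-Subhypergraph. Like the LT objective, its objective is a polynomial with nonnegative coefficients in the indicators of the chosen elements. Manurangsi, Rubinstein and Schramm [19] showed under a strong planted clique hypothesis that it has no fixed-parameter $2^{o(k)}$-approximation. Our upper bounds thus have to use more than supermodularity.

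**Our contributions.** We study the problem in Eq. (11) of [16].

> **Edge addition problem:** Choose $k$ of the candidate edges so as to maximize the total influence of the given sources.

We prove three results.

- **Lower bound (Theorem 6).** Under randomized Gap-ETH, time $O(n^t)$ does not suffice for ratio $2^{c\sqrt{k/t}}$, for any fixed $t\ge 1$ and $k\ge t/c$.
- **Matching algorithm (Theorem 11).** For $1\le t\le k$, ratio $2^{40\sqrt{k/t}}$ is achievable in randomized time $O_k(n^{O(t)})$, where $O_k$ hides a function of $k$. The network may have cycles, and the budget is respected exactly.
- **Polynomial time (Theorems 7 and 8).** Ratio $k^{O(\sqrt k)}$ is achievable in randomized polynomial time. Under randomized ETH, ratio $2^{\sqrt k/\log^{\eta}k}$ is not, for some constant $\eta$.

The square root comes from the requirement that incoming weights sum to at most one. Consider $r$ stages in series, each asking for $k/r$ edges out of $N$ equally weighted alternatives. Each stage attenuates the cascade by about $1/N$, so the choices affect the total spread only if $n\gtrsim N^r$. One stage can then be solved in time $N^{k/r}\lesssim n^{k/r^2}$. Hence only about $\sqrt{k/t}$ stages can all be hard for time $n^t$. Our lower bound makes an algorithm lose a constant factor in each of that many stages. Our algorithm shows that no network is substantially worse.

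All ratios refer to the total spread, not to its increase. Since ratio $n$ is trivial, the upper bounds are informative for budgets up to about $t\log^2 n$. The algorithms serve to locate the limit and are not meant to be practical.

## 2. LINEAR THRESHOLD MODEL

### 2.1 Influence and Edge Addition

An influence graph $G=(V,E,w)$ has $n$ nodes and nonnegative rational edge weights, which sum to at most one over the edges entering any node. Each node draws an independent uniform threshold in $[0,1]$. It activates once the weight from its active in-neighbors reaches that threshold. The influence $\sigma(a,G)$ is the expected final number of active nodes when only $a$ starts active.

Write $w(P)$ for the product of the weights on a path $P$. The live-edge representation [15] implies that $\sigma(a,G)$ is the sum of $w(P)$ over all simple paths starting at $a$, including the trivial path [12].

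An instance consists of $G$, a subgraph $G'=(V,E',w)$, a nonempty source set $A$, and a budget $k$. The *candidates* are the edges of $E\setminus E'$. We maximize
$$f(S)=\sum_{a\in A}\sigma(a,G'\cup S)$$
over sets $S$ of at most $k$ candidates. As $f$ is monotone, a smaller set can be padded to size $k$. An algorithm has *ratio* $\rho$ if it returns $S$ with $f(S)\ge\mathrm{OPT}/\rho$ with probability at least $2/3$. Running times omit factors polynomial in the bit length of a weight, and $\log$ is to base two.

### 2.2 Random Walk Representation

We build a graph $H$ from $G$ as follows.

1. Reverse all edges.
2. Add a node $s$ with an arc of weight $1/n$ to each node of $V$.
3. Multiply the weights leaving each source by $1-\frac1{2n}$, and give that source an arc of weight $\frac1{2n}$ to a new node $z$.
4. Subdivide each candidate edge by a new node. The first half keeps the weight, and the second has weight one.

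We identify the candidates with the set $C$ of subdividing nodes. Outgoing weights in $H$ sum to at most one, so they define a random walk that may die. We will often use the following consequence: *paths from a common start, none a prefix of another, have total weight at most one.*

For $S\subseteq C$, let $p_S(x,y)\le1$ be the total weight of the simple $x$–$y$ paths whose interior candidates lie in $S$. Put $\varphi(S)=p_S(s,z)$, $\varphi^*=\max_{|S|\le k}\varphi(S)$, and $L=\ln(2n^2)$. Since $(1-\frac1{2n})^n\ge\frac12$,
$$\frac{f(S)}{4n^2}\le\varphi(S)\le\frac{f(S)}{2n^2},\qquad \varphi(\emptyset)\ge e^{-L}. \tag{1}$$
It therefore suffices to approximate $\varphi^*$, at the price of a factor two.

## 3. SPACE OF SIMPLE PATHS

Two simple paths need not concatenate to a simple path, so good partial solutions do not obviously combine. This section gives three properties that address this difficulty. Their proofs are in the appendix.

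### 3.1 Crossing Paths

The first property is proved by path switching, in the spirit of Fomin [10]. Chebotarev [6] has related inequalities for forests and walks. Let $H_S$ be $H$ with $C\setminus S$ deleted.

**PROPOSITION 1.** *In $H_S$, consider the pairs of simple paths $P$ from $x$ to $x'$ and $Q$ from $y$ to $y'$ that share a node. The sum of $w(P)w(Q)$ over these pairs is at most $p_S(x,y')$. In particular, for all nodes $x,y,y'$ of $H_S$,*
$$p_S(x,y)\,p_S(y,y')\le p_S(x,y'). \tag{2}$$

### 3.2 Distant Collisions

For distinct $x\in C\cup\{s\}$ and $y\in C\cup\{z\}$, a *hop* from $x$ to $y$ is a simple path with no interior candidate. Let $q(x,y)$ be the total weight of these hops. Then $\sum_y q(x,y)\le1$.

An *itinerary* in $S$ is a sequence $\pi=(x_0=s,x_1,\dots,x_m,x_{m+1}=z)$ whose interior nodes are distinct members of $S$. Its $i$-th *step* is $(x_{i-1},x_i)$, and $q(\pi)$ is the product of $q$ over its steps. If $q(\pi)>0$, draw one hop per step, independently and in proportion to weight. Let $\theta(\pi)$ be the probability that their concatenation is simple. We call $q(\pi)\theta(\pi)$ the *weight* of $\pi$. The weights of the itineraries in $S$ sum to $\varphi(S)$.

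**PROPOSITION 2.** *Every itinerary $\pi$ in $S$ has $q(\pi)\le\varphi(S)$. Moreover, for $i<l<j$,*
$$q(\pi)\Pr[\text{hops }i\text{ and }j\text{ share a node}]\le q(x_{l-1},x_l)\,\varphi(S).$$

### 3.3 Halving

The third property separates a solution into two disjoint halves that are used one after the other.

**PROPOSITION 3.** *Let $T\subseteq C$ have size $m\ge1$, and let $x,y\notin T$ be distinct nodes. There are $c\in T$ and disjoint sets $T_1,T_2\subseteq T\setminus\{c\}$, each of size at most $m/2$, such that*
$$\max\{\,p_{T_1}(x,y),\ p_{T_1}(x,c)\,p_{T_2}(c,y)\,\}\ge\frac{p_T(x,y)}{8m^2}.$$

## 4. LOWER BOUNDS

We use the randomized forms of two hypotheses. ETH [13] asserts that, for some $\delta>0$, satisfiability of 3-CNF formulas with $m$ clauses cannot be decided in time $O(2^{\delta m})$. Gap-ETH [9, 18] asserts the same for distinguishing satisfiable formulas from those in which every assignment violates some fixed fraction of the clauses.

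Our starting problem is the following. Given a graph $\Gamma$ with $M$ vertices and maximum degree at most $\Delta$, and an integer $\tau M$, distinguish:

- **Yes:** $\Gamma$ has a vertex cover of size at most $\tau M$.
- **No:** every vertex cover has size at least $(\tau+\varepsilon)M$.

Gap 3-SAT reduces to this problem with linear size [20]. Thus Gap-ETH gives constants $\Delta$, $\varepsilon\in(0,1)$ and $\delta_0>0$ for which it has no $O(2^{\delta_0M})$-time algorithm. Dinur's PCP [8] reduces 3-SAT to gap 3-SAT with size $m\operatorname{polylog}m$. Thus ETH gives constants $\Delta,\varepsilon,\eta_0$ for which it has no $O(2^{M/\log^{\eta_0}M})$-time algorithm. Fix these constants and put $D=\lceil4/\varepsilon\rceil$.

### 4.1 Random Labels

A *label* is a subset of $V(\Gamma)$. Two labels *conflict* if some edge of $\Gamma$ has one end in each. The next lemma is an auxiliary step based on randomized graph products [2, 5]. Its union bound over conflict graphs follows [19], where a density gap is derived from planted clique. A quasi-polynomial density gap under ETH appears in [3].

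**LEMMA 4.** *There is a constant $b_0$ such that, for every integer $b$ with $b_0\le b\le\sqrt M/D$, one can sample $D$ pools of $N=2^{O(M/b)}$ labels each, with $N\ge6b$, in time $\operatorname{poly}(N,M)$, so that the following holds with probability at least $0.99$.*

- *In the Yes case, one can choose $3b$ labels from each pool with no conflicts.*
- *In the No case, every choice of at least $2b$ labels from each pool contains at least $b^2$ conflicting pairs from different pools.*

**PROOF.** Let $B=Db$ and $p=\kappa/B$, where $\kappa$ is a large integer constant and $b_0$ ensures $p\le1/2$. Each label includes each vertex independently with probability $p$. Take
$$N=\lceil6b(1-p)^{-\tau M}\rceil\le7b\,e^{2\kappa M/B}=2^{O(M/b)}.$$

In the Yes case, each pool has in expectation at least $6b$ labels that avoid a fixed minimum cover. Such labels never conflict. A Chernoff bound gives $3b$ of them in every pool when $b_0$ is large.

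In the No case, call a selection of exactly $b$ labels per pool *bad* if each selected label conflicts with fewer than $b$ selected labels from other pools. It suffices to show that no selection is bad. Indeed, starting with at least $2b$ labels per pool, we can then repeat $b$ times the removal of a label that has at least $b$ conflicts with the remaining labels of other pools.

Fix the $B$ indices of a selection. If it is bad, we record three objects:

- the graph $J$ joining selected labels that conflict or share a pool, with a loop at each label, so that each neighborhood $J(x)$ has size at most $2b$;
- the set $O$ of vertices of $\Gamma$ that lie in no selected label;
- a maximal matching $\mu$ of $\Gamma-O$.

The set $O\cup V(\mu)$ is a vertex cover, so $|O|+2|\mu|\ge(\tau+\varepsilon)M$. There are at most $2^{B^2}(\Delta+2)^M$ possible records.

Now fix a record. A given vertex of $O$ avoids all selected labels with probability $(1-p)^B$. For each edge $uv\in\mu$, there must be labels $x\ni u$ and $y\ni v$, adjacent in $J$, such that $v$ lies in no label outside $J(x)$ and $u$ lies in no label outside $J(y)$. This has probability at most $B^2p^2(1-p)^{2(B-2b)}$. These events concern disjoint sets of vertices and are independent. The record therefore occurs with probability at most
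$$\kappa^M(1-p)^{(B-2b)(\tau+\varepsilon)M}\le\kappa^M(1-p)^{B(\tau+\varepsilon/2)M},$$
where we used $2b\le\varepsilon B/2$ and $\tau+\varepsilon\le1$.

There are at most $N^B\le(7b)^B(1-p)^{-B\tau M}$ selections, and $(7b)^B\le2^{B^2}\le2^M$. A bad selection thus exists with probability at most
$$\bigl(4(\Delta+2)\,\kappa\,e^{-\kappa\varepsilon/2}\bigr)^M.$$
This is below $0.01$ for large $\kappa$. □

### 4.2 Stages in Series

We now multiply this gap over many stages. An algorithm may move budget from one stage to another, so each stage is designed to make such transfers unprofitable.

**LEMMA 5.** *Given the pools of Lemma 4 and a budget $k$ with $r=\lfloor k/(3bD)\rfloor\ge1$, one can build, in time $\operatorname{poly}(n,M)$, an acyclic instance with one source and $n=2^{O(rM/b)}$ nodes, together with a number $\Upsilon$. If the conclusion of Lemma 4 holds, then, with $\gamma=5^{-D}$,*
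$$\mathrm{OPT}\ge\Upsilon\ \text{ in the Yes case},\qquad \mathrm{OPT}\le2e^{D-\gamma r}\,\Upsilon\ \text{ in the No case}.$$

**PROOF.** Let $\beta=1/(DN+1)$. Create hubs $u_0,\dots,u_r$, with source $u_0$. In stage $i$, hub $u_{i-1}$ has level $0$ and hub $u_i$ has level $D+1$. For each label $x$ of pool $j$, the stage has its own nodes $x^-,x^+$ at level $j$ and a candidate edge $x^-\to x^+$ of weight one.

Let $v$ be $u_{i-1}$ or a node $x^+$ of the stage, and let $j$ be its level. The existing edges of the stage that leave $v$ are:

- an edge of weight $\beta^{j'-j}/b$ to each $y^-$ at a level $j'>j$, omitted if $v=x^+$ and $x$ conflicts with $y$;
- an edge of weight $\beta^{D+1-j}$ to $u_i$.

Each hub and each $y^-$ has at most $DN+1$ incoming edges, of weight at most $\beta$ each, so the weights are valid. There are $DNr\ge k$ candidates. Let $n_0$ be the number of nodes created so far. Attach $n_0\beta^{-(D+1)r}$ leaves to $u_r$ by edges of weight one. Then $n=N^{O(r)}$, as required.

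Fix a solution $S$. Consider the sequences of labels chosen in stage $i$ that come from increasing pools and have no two consecutive labels in conflict. Let $\Phi_i$ be the sum of $b^{-\ell}$ over these sequences, where $\ell\ge0$ is the length. The empty sequence gives $\Phi_i\ge1$. The paths through stage $i$ have total weight $\beta^{D+1}\Phi_i$. The nodes other than leaves contribute at most $n_0$, so
$$n_0\prod_i\Phi_i\le f(S)\le2n_0\prod_i\Phi_i .$$
In the Yes case, choosing $3b$ conflict-free labels per pool in every stage gives $\Phi_i=4^D$. We take $\Upsilon=n_04^{Dr}$.

In the No case, suppose that stage $i$ uses $b\xi_j$ labels of pool $j$, with $\zeta$ conflicting pairs from different pools. Then
$$\Phi_i\le\prod_j(1+\xi_j)-\zeta/b^2 .$$
The function $\frac14(1+\xi)e^{-(\xi-3)/4}$ increases to its maximum $1$ at $\xi=3$ and then decreases. Outside $[2,4]$ it is below $0.98<1-\gamma$. If all $\xi_j$ lie in $[2,4]$, then $\zeta\ge b^2$ and $\prod_j(1+\xi_j)\le5^D$, so $\Phi_i\le(1-\gamma)\prod_j(1+\xi_j)$. In either case,
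$$\Phi_i\le e^{-\gamma}\,4^D\exp\Bigl(\tfrac14\sum_j(\xi_j-3)\Bigr).$$
Over all stages, the terms $\xi_j-3$ sum to at most $k/b-3Dr<3D$. Multiplying over the stages gives the claim. □

### 4.3 Hardness of Edge Addition

On an acyclic network, $f$ can be computed exactly in polynomial time. Any ratio below $\frac12e^{\gamma r-D}$ therefore distinguishes the two cases of Lemma 5, and a constant number of repetitions makes the error probability small.

**THEOREM 6.** *Assume randomized Gap-ETH. There is a constant $c\in(0,1)$ such that, for all fixed $t\ge1$ and $k\ge t/c$, no randomized $O(n^t)$-time algorithm has ratio $2^{c\sqrt{k/t}}$ for budget $k$. This holds even on acyclic networks with one source.*

**PROOF.** Take $b=\lceil c_1\sqrt{kt}\,\rceil$ for a large constant $c_1\ge b_0$. Lemma 4 applies for all large $M$. Since $r\le k/b$,
$$t\log n=O(tkM/b^2)=O(M/c_1^2).$$
We can thus choose $c_1$, independently of $k$ and $t$, so that the reduction and the algorithm together take time $O(2^{\delta_0M})$.

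On the other hand, $r\ge\sqrt{k/t}/(6Dc_1)-1$. If $c$ is small enough and $k/t\ge1/c$, then $r\ge1$ and $\frac12e^{\gamma r-D}>2^{c\sqrt{k/t}}$. The algorithm would refute Gap-ETH. □

**THEOREM 7.** *Assume randomized ETH. For some constant $\eta$, no randomized polynomial-time algorithm has ratio $2^{\sqrt k/\log^\eta k}$ for all large $k$, even on acyclic networks with one source.*

**PROOF.** Let $\eta=\eta_0+1$, $b=\lfloor\sqrt M/D\rfloor$, $r=\lfloor b/\log^\eta M\rfloor$ and $k=3bDr$. Then $\operatorname{poly}(n,M)=2^{O(M/\log^\eta M)}$, which is below the time that ETH requires. Also $r=\Theta(\sqrt k/\log^{\eta/2}k)$, so the gap exceeds the stated ratio for large $M$. □

## 5. MATCHING ALGORITHMS

We now work in the graph $H$ of Section 2.2, built from an arbitrary network.

### 5.1 Polynomial Time

A *link* is a triple $(x,T,y)$ with $T\subseteq C$, and its *value* is $p_T(x,y)$. A *chain* is a sequence of links $(x_{i-1},T_i,x_i)$, $1\le i\le r$, where $x_0=s$, $x_r=z$, and the other $x_i$ are candidates. Its value is the product of the link values, and its *size* is $r-1+\sum_i|T_i|$. By (2), the candidates appearing in a chain form a solution $S$ with $\varphi(S)$ at least the chain's value.

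**THEOREM 8.** *For $k\ge2$, edge addition has a randomized polynomial-time algorithm with ratio $k^{O(\sqrt k)}$.*

**PROOF.** Let $\rho=(8k^2)^{6\sqrt k}$. If $\rho\ge e^L$, any solution suffices by (1), so assume $\rho<e^L$. Call a link with $|T|=m$ *easy* if $m\le\sqrt k$ and $p_T(x,y)^m\ge e^{-L}$. Links with $T=\emptyset$ are easy.

*A good chain exists.* Begin with the single link $(s,S,z)$, where $\varphi(S)=\varphi^*$. In each round $j=0,1,\dots$, use Proposition 3 to replace every link that is not easy by one or two links. A replacement does not increase the size, and it loses a factor of at most $8k^2$ in value.

Round $j$ replaces at most $2^j$ links, each with $m\le k/2^j$. The rounds with $2^j<\sqrt k$ therefore make at most $2\sqrt k$ replacements in total. In a later round, a link that is not easy has value below $e^{-L2^j/k}$. As long as the chain has value at least $e^{-2L}$, there are at most $2k/2^j$ such links, and these bounds sum to at most $4\sqrt k$.

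By induction on the rounds, there are at most $6\sqrt k$ replacements and the value stays at least $\varphi^*/\rho\ge e^{-2L}$. We end with at most $7\sqrt k$ links, all easy.

*Easy links can be listed, up to a factor two.* Fix $x$ and $1\le m\le\sqrt k$. Let $v(c)$ be the probability that the walk from $x$, stopped when it repeats a node, meets $c$ among its first $m$ candidates after $x$. Then $\sum_cv(c)\le m$. Put $\alpha=e^{-L/m}/(2m)$.

In an easy link $(x,T,y)$ with $|T|=m$, the paths through $c\in T$ have total weight at most $v(c)$. Removing from $T$ all $c$ with $v(c)<\alpha$ therefore loses at most half the value.

Sample polynomially many walks, and list the candidates whose empirical frequency is at least $\alpha/2$. The list has at most $4m^2e^{L/m}$ members. With high probability it includes every $c$ with $v(c)\ge\alpha$. Its subsets of size at most $m$ number at most
$$(5m^2e^{L/m})^m\le(5k)^{\sqrt k}e^L\le\rho\,e^L\le e^{2L}.$$
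Ranging over all $x$, $y$ and $m$ gives polynomially many links.

*A good chain can be found.* Estimate the value of each listed link within additive error $e^{-2L}/8$ by sampling. Discard the links with estimate below $e^{-2L}/4$. The trimmed links of the good chain survive, and all surviving estimates are correct within a factor two.

Dynamic programming finds the chain of size at most $k$, with at most $7\sqrt k$ links, that has the largest estimated value. Its true value is at least $\varphi^*/(\rho\,8^{7\sqrt k})$. □

### 5.2 The Optimal Trade-off

A chain forces the walk through a single node at each junction, which can cost a factor polynomial in $k$. To pay only a constant per junction, we keep many entry nodes and thin them out only when they become expensive to enumerate.

Fix $1\le t\le k$, and set
$$g=\sqrt{k/t},\qquad F=k!\,(k+1)^2\,2^{32k+11}.$$
We assume $L\ge k^2\ln F$. Otherwise $n$ is bounded by a function of $k$, and exhaustive search applies.

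A *plan* is a sequence $X=(X_1,\dots,X_r)$ of disjoint nonempty sets of candidates, of total size at most $k$. An itinerary *follows* $X$ if its interior consists of one or more nodes of $X_1$, then one or more of $X_2$, and so on through $X_r$. A step from $X_i$ to $X_{i+1}$ is a *bridge*.

The *cost* of a pair $(x,y)$ is $\ln(1/q(x,y))$. A *tree* is an out-tree on at most $k+1$ nodes of $C\cup\{s\}$, and its cost is the sum of the costs of its arcs.

**LEMMA 9.** *There are a plan $X$, possibly with $r=0$, and a family $\mathcal P$ of itineraries following it, such that:*

1. *$\mathcal P$ has total weight at least $2^{-32g}\varphi^*$;*
2. *every step in $\mathcal P$ has $q\ge e^{-3L}$, and every bridge has $q\le1/F$;*
3. *each $X_i$ lies in a tree of cost at most $3tL$ whose arcs all have $q\ge e^{-3L}$.*

**PROOF.** Let $\varphi(S)=\varphi^*$ with $|S|\le k$, and let $h(x)=p_S(x,z)$.

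*Removing weak steps.* Call a step $(x,y)$ *weak* if $q(x,y)h(y)<h(x)/F$. By (2), the itineraries in $S$ that use a given weak step weigh at most
$$p_S(s,x)\,q(x,y)\,h(y)\le p_S(s,x)\,h(x)/F\le\varphi^*/F.$$
There are at most $(k+1)^2$ possible steps. The itineraries of positive weight with no weak step therefore weigh at least $\varphi^*/2$. Keep only these itineraries and the nodes they use.

Put $\psi=\ln h\le0$. By (2) and the definition of a weak step, every remaining step satisfies
$$\psi(y)-\psi(x)\le\ln\frac1{q(x,y)}\le\psi(y)-\psi(x)+\ln F. \tag{3}$$
In particular, a step lowers $\psi$ by at most $\ln F$. Since $\psi(s)\ge-L$, all values of $\psi$ lie in $[-2L,0]$, and every step costs at most $3L$.

*Forming blocks.* Sort the remaining candidates by $\psi$. Cut the order into *clusters* wherever consecutive values differ by more than $\ln F$. By (3), no step moves to an earlier cluster, and a step to a later cluster has $q\le1/F$.

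The *range* of a set of nodes is its largest value of $\psi$ minus its smallest. Call a run of consecutive clusters *small* if it has at most $k/g$ nodes and range at most $L/g$. Going from left to right, form each *block* as the longest small run, or as a single cluster if that cluster is not small.

The union of two consecutive blocks is never small. Among disjoint such unions, at most $g$ have too many nodes and at most $2g$ have too large a range. Hence there are at most $6g+1\le7g$ blocks. Every block $Z$ satisfies
$$|Z|\,(\operatorname{range}(Z)+\ln F)\le2tL. \tag{4}$$
Indeed, the left side is at most $tL+k\ln F$ for a small run, and at most $k^2\ln F$ for a single cluster.

At a loss of a factor $2^{7g}$ in weight, pass to a family $\mathcal P_0$ whose members all visit exactly the same blocks $Z_1,\dots,Z_r$. They visit these blocks in order. Set $Z_0=\{s\}$, and let $T_0$ be the tree consisting of $s$.

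*Thinning the entries.* We construct families $\mathcal P_i\subseteq\mathcal P_{i-1}$ and trees $T_i$ on nodes of $Z_0\cup\dots\cup Z_i$. The tree $T_i$ will cost at most $3tL$ and contain every node of $Z_i$ used by $\mathcal P_i$.

Take each node at which some member of $\mathcal P_{i-1}$ enters $Z_i$, and attach it to $T_{i-1}$ below its predecessor in one such member. By (3), each new arc costs at most
$$\ell_i=\max_{Z_i}\psi-\min_{Z_{i-1}}\psi+\ln F.$$
The nodes of a tree of cost $\omega$ can be covered by at most $1+2\omega/(tL)$ subtrees of cost at most $tL$. To see this, traverse every arc twice in a closed tour, and group the visits to nodes by the integer part of the elapsed cost divided by $tL$. Using $\ln(1+x)\le\sqrt x$, the number of subtrees here is at most
$$7+\frac{2|Z_i|\ell_i}{tL}\le7\exp\sqrt{\frac{|Z_i|\ell_i}{tL}}. \tag{5}$$

Choose the subtree through which the greatest weight of $\mathcal P_{i-1}$ enters $Z_i$, and let $\mathcal P_i$ consist of the itineraries that enter there. Follow them within $Z_i$, attaching each node not yet present below its predecessor. By (3) and (4), this adds cost at most $2tL$. The result is $T_i$.

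*Total loss.* For $i\ge2$, the intervals $[\min_{Z_{i-1}}\psi,\max_{Z_i}\psi]$ with $i$ of a fixed parity are disjoint. Also $\ell_1\le L+\ln F$. Thus $\sum_i\ell_i\le5L+r\ln F\le6L$.

By Cauchy–Schwarz, the factors (5) multiply to at most $7^{7g}e^{\sqrt6\,g}$. The total loss is at most $2\cdot14^{7g}e^{3g}\le2^{32g}$. Take $\mathcal P=\mathcal P_r$, and let $X_i$ be the part of $Z_i$ that $\mathcal P$ uses. □

**Local Collisions.** We would like to search for the plan one set at a time, but $\theta(\pi)$ depends on the whole itinerary. We first replace it by a quantity that involves only neighboring parts.

Let $\pi$ follow a plan with $r\ge1$ sets. For $i\le r$, its $i$-th *leg* consists of the steps that end in $X_i$. Leg $r+1$ is the final step. Let $\theta'(\pi)$ be the probability that, for every $i\le r$, the hops of legs $i$ and $i+1$ together form a simple path.

If this event holds but the full path is not simple, then two hops in legs $i$ and $j\ge i+2$ share a node. The bridge that begins leg $i+1$ lies strictly between them. If all bridges have $q\le5/F$, Proposition 2 therefore gives
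$$0\le q(\pi)\bigl(\theta'(\pi)-\theta(\pi)\bigr)\le5(k+1)^2\varphi^*/F. \tag{6}$$

**Sampling.** From each $x\in C\cup\{s\}$, run $O(k^2Le^{3L})$ walks. Let $\hat q(x,y)$ be the fraction that begin with a hop to $y$, so that $\sum_y\hat q(x,y)\le1$. *Keep* a pair if $\hat q\ge e^{-3L}/2$. For each kept pair, draw $\nu=O(k^2F^2L)$ fresh independent hops by rejection sampling. With probability at least $0.9$, the following hold.

- **(a)** Every pair with $q\ge e^{-3L}$ is kept, and every kept pair has $|\ln(\hat q/q)|\le1/(k+1)$.
- **(b)** For every plan and every itinerary that follows it by kept steps, choosing each hop uniformly from its sample changes $\theta'$ by at most $1/F$.

Part (a) follows from Chernoff bounds. For (b), the empirical value is an unbiased function of at most $(k+1)\nu$ independent samples, each of which affects it by at most $1/\nu$. McDiarmid's inequality bounds the failure probability by $2\exp(-2\nu/((k+1)F^2))$. A union bound covers the $n^{O(k)}$ itineraries and divisions into legs.

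**Signatures.** Collisions at successive junctions are correlated. We capture these correlations by low-rank approximation, in the spirit of [11].

Fix an itinerary whose steps are kept. Let $\Omega_i$ index the choices of one sampled hop for each step of leg $i$, so $|\Omega_i|\le\nu^k=O_k(n)$. Define a matrix $K_i$ on $\Omega_i\times\Omega_{i+1}$. Its entry is $(|\Omega_i||\Omega_{i+1}|)^{-1/2}$ if the two legs form a simple path, and zero otherwise. If $\mathbf u_i$ is the positive constant unit vector on $\Omega_i$, then the empirical value of $\theta'$ is
$$\mathbf u_1^{\top}K_1\cdots K_r\,\mathbf u_{r+1}.$$

Each $K_i$ has Frobenius norm at most one. With $d=4F^2$, its singular values after the first $d$ are therefore at most $1/(2F)$. Using one fixed deterministic routine, compute a truncated singular value decomposition to sufficient precision. This gives rational matrices $U_i$ with $d$ columns and $W_i$ with $d$ rows, both of operator norm at most one, such that $\|K_i-U_iW_i\|\le1/F$. Set
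$$\Theta_1=\mathbf u_1^\top U_1,\qquad\Theta_i=W_{i-1}U_i\quad(2\le i\le r),\qquad\Theta_{r+1}=W_r\mathbf u_{r+1}.$$
Telescoping and (b) give
$$|\theta'(\pi)-\Theta_1\cdots\Theta_{r+1}|\le(r+1)/F. \tag{7}$$
Each $\Theta_i$ has norm at most one and at most $d$ rows and columns. It depends only on those of legs $i-1,i,i+1$ that exist.

From now on, order each set of a plan and number the plan's positions consecutively. The *shape* of a plan is $(|X_1|,\dots,|X_r|)$. A *pattern* is a sequence of positions that describes an itinerary following the plan. There are at most $3\,k!$ patterns.

The *signature* of a plan has one entry for each pattern and each $i\le r+1$. The entry is $\bot$ if some step in legs $i-1,i,i+1$ is not kept. Otherwise it records:

- the integer $\lfloor(k+1)\ln\hat q\rfloor$ for each step of leg $i$;
- the entries of $\Theta_i$, rounded down to multiples of $1/(dF)$.

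The entries with index $i$ depend only on $X_{i-2},\dots,X_{i+1}$. The number of possible signatures is $O_k(L^{O_k(1)})=O_k(n)$.

**LEMMA 10.** *Assume (a) and (b), and suppose that the plan $X$ of Lemma 9 has $r\ge1$. If a plan $Y$ has the same shape and signature as $X$, then $\varphi(\bigcup_iY_i)\ge2^{-32g-6}\varphi^*$.*

**PROOF.** For $\pi\in\mathcal P$, let $\tilde\pi$ be the itinerary of $Y$ with the same pattern. All steps of $\pi$ are kept, so the same holds for $\tilde\pi$. By (a) and the recorded integers, corresponding steps have values of $q$ within a factor $e^{3/(k+1)}$. Hence $q(\tilde\pi)\ge e^{-3}q(\pi)$, and the bridges of $\tilde\pi$ have $q\le5/F$.

Corresponding matrices $\Theta_i$ differ by at most $1/F$ in norm. By (7) and telescoping,
$$|\theta'(\tilde\pi)-\theta'(\pi)|\le3(k+1)/F.$$
Now apply (6) to $\tilde\pi$, and use $q(\tilde\pi)\le\varphi^*$ and $\theta'(\pi)\ge\theta(\pi)$. This gives
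$$q(\tilde\pi)\theta(\tilde\pi)\ge e^{-3}q(\pi)\theta(\pi)-8(k+1)^2\varphi^*/F.$$
Distinct $\pi$ give distinct $\tilde\pi$. Summing over $\mathcal P$ yields
$$\varphi\Bigl(\bigcup_iY_i\Bigr)\ge\Bigl(e^{-3}2^{-32g}-\frac{24\,k!\,(k+1)^2}{F}\Bigr)\varphi^*\ge2^{-32g-6}\varphi^*. \qquad\square$$

**Overall Algorithm.** PLANADDING searches for one plan per signature. Color coding [1] ensures that the sets of a plan are disjoint.

> **Algorithm 1: PLANADDING**
> **Input:** the graph $H$, budget $k$, parameter $t$
> **Output:** at most $k$ candidates
>
> 1. Sample the estimates $\hat q$ and the hops.
> 2. List every ordered set of candidates that lies in a tree with $\prod\hat q\ge e^{-3tL-1}$, the product being over the tree's arcs.
> 3. Repeat $10k^k$ times: color the candidates independently and uniformly from $\{1,\dots,k\}$. For each shape and signature, store one sequence of listed sets that has this shape and signature and has color $j$ at every position $j$, if one exists.
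> 4. Estimate $\varphi$ within a factor $\sqrt2$ for the empty set and for the union of each stored sequence. Return the best.

**THEOREM 11.** *For $1\le t\le k$, edge addition on arbitrary networks has a randomized algorithm with ratio $2^{40\sqrt{k/t}}$ and running time $O_k(n^{O(t)})$.*

**PROOF.** A tree can be grown from its root by repeatedly choosing a parent and a new child. Since $\sum_y\hat q(x,y)\le1$, the products $\prod\hat q$ over all growth sequences sum to at most $(|C|+1)(k+1)!$. So only $O_k(n^2e^{3tL})$ sequences pass the threshold in line 2. Every prefix of such a sequence also passes, and depth-first search lists them all in time $O_k(n^{O(t)})$.

In line 3, each signature constraint involves at most four consecutive sets. Dynamic programming that remembers the index and the last three sets therefore finds a suitable sequence if there is one. Its time is polynomial in $n$ and in the length of the list, times a function of $k$. Distinct positions have distinct colors, so each stored sequence is a plan. Line 4 needs polynomially many walks per estimate, by (1).

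Let $X$ be the plan of Lemma 9. If $r=0$, then $\varphi(\emptyset)\ge2^{-32g}\varphi^*$. Otherwise, part 3 of that lemma and (a) show that every $X_i$ is listed. With probability at least $1-e^{-10}$, some coloring gives every position of $X$ its required color. A plan with the shape and signature of $X$ is then stored, and Lemma 10 applies to it.

Line 4 and (1) each lose a further factor two. With probability at least $2/3$, the ratio is at most $2^{32g+8}\le2^{40g}$. □

**COROLLARY 12.** *Assume randomized Gap-ETH, and let $c$ be as in Theorem 6.*

1. *For fixed $k$ and $2\le\rho\le2^{c\sqrt k}$, the infimum of the exponents $t$ for which ratio $\rho$ is achievable in randomized time $O(n^t)$ is $\Theta(k/\log^2\rho)$.*
2. *In randomized time $O_k(n^{O(1)})$, ratio $2^{\epsilon\sqrt k}$ is achievable for every fixed $\epsilon>0$, and no ratio $2^{o(\sqrt k)}$ is achievable.*

**PROOF.** For part 1, the lower bound is Theorem 6 with $t=c^2k/\log^2\rho$. The upper bound is Theorem 11 with $t=1600k/\log^2\rho$, provided this is at most $k$. Otherwise $\log\rho<40$, and we estimate $f$ on all $n^{O(k)}$ solutions by sampling.

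For part 2, use Theorem 11 with $t=\lceil1600/\epsilon^2\rceil$, and the same enumeration when $k<t$. An algorithm with ratio $2^{o(\sqrt k)}$ would contradict Theorem 6 at a large fixed $k$. □

We leave open whether ratio $2^{O(\sqrt k)}$ is achievable in strictly polynomial time.

## APPENDIX

**Proof of Prop. 1.** Let $u$ be the first node of $P$ that lies on $Q$. Then $R=P[x,u]\,Q[u,y']$ is a simple path. The piece $Q[y,u]$ meets $R$ only at its last node: it avoids the earlier part of $R$ by the choice of $u$, and the later part because $Q$ is simple.

The triple $(R,\,Q[y,u],\,P[u,x'])$ determines $(P,Q)$ and has the same product of weights. Fix $R$. Among the paths from $y$ that meet $R$ only at their last node, none is a prefix of another, so they weigh at most one in total. For each endpoint $u$, the simple $u$–$x'$ paths also weigh at most one. The pairs that produce $R$ thus weigh at most $w(R)$. Summing over $R$ proves the first claim. Taking $x'=y$, so that every pair shares a node, gives (2). □

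**Proof of Prop. 2.** Since $q(x,y)\le p_S(x,y)$, the first claim follows by iterating (2).

For the second claim, the left side is the total weight of the intersecting pairs of hops for steps $i$ and $j$, multiplied by $q$ over all other steps. By Proposition 1, those pairs weigh at most $p_S(x_{i-1},x_j)$. By (2), the steps before $i$ contribute at most $p_S(s,x_{i-1})$, and the steps after $j$ at most $p_S(x_j,z)$. The steps between $i$ and $j$ contribute at most $q(x_{l-1},x_l)$. Finally, (2) gives
$$p_S(s,x_{i-1})\,p_S(x_{i-1},x_j)\,p_S(x_j,z)\le\varphi(S). \qquad\square$$

**Proof of Prop. 3.** Let $\lambda=1-\frac1{2m}$. For $c\in T$, define $h(c)$ like $p_T(c,y)$, but multiply the weight of each path by $\lambda$ for each of its interior candidates. Then $h(c)\ge\lambda^mp_T(c,y)\ge p_T(c,y)/2$. Let $U$ consist of the $\lceil m/2\rceil$ members of $T$ with the largest $h$, and let $T_1=T\setminus U$.

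Fix $c\in U$. A path counted by $h(c)$ either avoids $T_1$ or first meets it at some node $c'$. In the latter case, the possible prefixes up to that first meeting weigh at most one in total. The node $c'$ contributes a factor $\lambda$, and the suffixes contribute at most $h(c')\le h(c)$. Therefore $h(c)\le p_{U\setminus\{c\}}(c,y)+\lambda h(c)$, which gives
$$p_{U\setminus\{c\}}(c,y)\ge\frac{h(c)}{2m}\ge\frac{p_T(c,y)}{4m}. \tag{8}$$

Next, split each $x$–$y$ path at its first node in $U$, if it has one. This gives
$$p_T(x,y)\le p_{T_1}(x,y)+\sum_{c\in U}p_{T_1}(x,c)\,p_T(c,y).$$
The right side has at most $2m$ terms, so one of them is at least $p_T(x,y)/(2m)$. If it is the first term, take any $c\in U$. Otherwise take the corresponding $c$ and apply (8). In both cases, $T_2=U\setminus\{c\}$ satisfies the claim. □
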